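# Accelerating Frank-Wolfe via Damped Averaging: Optimal Open-Loop Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With predetermined step sizes, the Frank-Wolfe method cannot guarantee a duality gap polynomially smaller than $1/k$, although its flow converges at any polynomial rate. Chen and Sun proposed to reduce this discretization error by averaging the oracle's answers, and reported rates approaching $k^{-3/2}$. We determine how far such averaging can go. Our method stores one running average and damps it with a vanishing fraction of the newest answer. For strongly convex objectives with Lipschitz Hessian, its duality gap is $k^{-2+o(1)}$ on every polytope, without strict complementarity. No predetermined averaging rule has a better worst-case exponent. At a nondegenerate solution the objective error is $k^{-4+o(1)}$, including on the spectrahedron and the nuclear and group norm balls. When the optimal face can be identified, a second schedule beats every polynomial rate, and hence the rate of the flow. All bounds concern the last iterate, and the schedules do not depend on the problem.

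## 1 Introduction

The Frank-Wolfe method [Frank and Wolfe, 1956] minimizes a smooth convex function $f$ over a compact convex set $\mathcal D\subset\mathbb R^n$ by iterating

$$
s_k\in\operatorname*{argmin}_{s\in\mathcal D}\langle\nabla f(x_k),s\rangle,\qquad x_{k+1}=x_k+\gamma_k(s_k-x_k).\tag{FW}
$$

We write $s_k=\mathrm{LMO}(x_k)$ for the call to the linear minimization oracle. It also supplies the certificate

$$\mathbf{gap}(x_k)=\langle\nabla f(x_k),x_k-s_k\rangle\ge f(x_k)-f(x^*).$$

The flow $\dot x=\frac{c}{c+t}(\mathrm{LMO}(x)-x)$ has objective error $O(t^{-c})$ for every $c>0$ [Jaćimović and Geary, 1999; Chen and Sun, 2022]. The method is much slower, because $s_k$ keeps jumping between distant atoms. Chen and Sun [2022, 2023] therefore replaced $s_k$ by a running average with predetermined weights $(\frac c{c+k})^p$, $p<1$. They called the result AvgFW and stated a local rate $O(k^{-3p/2})$. Their underlying question was how much one can gain from averaging that uses no information about the problem. We answer it on polytopes, and obtain faster rates on the standard curved sets of sparse optimization.

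### 1.1 Assumptions and contributions

**Assumptions.** Throughout, $f$ is $L$-smooth and $\mu$-strongly convex on a convex neighborhood of $\mathcal D$, and $D>0$ is the diameter of $\mathcal D$. Let $\mathcal F$ be the face containing the minimizer $x^*$ in its relative interior. Individual results use some of the following conditions.

- **(H)** The Hessian of $f$ exists and is Lipschitz on $\mathcal D$.
- **(P)** $\mathcal D$ is a polytope and the oracle's answers lie in a fixed finite set, such as the vertices.
- **(Q)** For some $\kappa>0$, $\langle\nabla f(x^*),s-x^*\rangle\ge\kappa\operatorname{dist}(s,\mathcal F)^2$ for all $s\in\mathcal D$.
- **(I)** For all $x\in\mathcal D$ close enough to $x^*$, every answer $\mathrm{LMO}(x)$ lies in $\mathcal F$.

Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the problem and the schedule. They are uniform over the starting point and the oracle's tie-breaking.

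**Contributions.** The rates are as follows, where $\epsilon>0$ is arbitrary.

| Method and setting | Duality gap | Objective error |
|---|---|---|
| FW, any predetermined steps (Prop. 2.1) | not $O(k^{-1-\epsilon})$ | not $O(k^{-2-\epsilon})$ |
| Damped averaging, (H) and (P) (Thm. 4.2) | $k^{-2+o(1)}$ | $k^{-2+o(1)}$ |
| Any predetermined averaging, worst case under (H) and (P) (Prop. 4.3) | $\Omega(k^{-2})$ | $\Omega(k^{-2})$ |
| Damped averaging, (H) and (Q) (Thm. 4.4) | $k^{-2+o(1)}$ | $k^{-4+o(1)}$ |
| Pulsed schedule, (I) (Thm. 4.5) | $e^{-\Omega(\sqrt k/\log k)}$ | $e^{-\Omega(\sqrt k/\log k)}$ |

Each iteration uses one gradient and one oracle call. The method stores one more vector than FW, and needs no function values or active set.

### 1.2 Related works

**Open-loop FW.** When the optimal face has positive dimension, the best rate we know for predetermined weights is $O(k^{-2})$ in objective value. It was obtained on polytopes, after face identification, by Bach [2021] and by Wirth et al. [2023, 2025]. Pokutta [2026] surveys the current rates. Theorem 4.4 doubles this exponent, and Theorem 4.2 attains exponent 2 for the computable gap without identification. On strongly convex sets with nonvanishing gradient, arbitrary polynomial rates were already known [Wirth et al., 2025].

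**Accelerated FW.** Adaptive methods can converge linearly. They use an active set [Lacoste-Julien and Jaggi, 2015], an oracle restricted to faces [Garber and Meshi, 2016; Garber, 2026a], or steps designed for the spectrahedron [Garber, 2026b]. Our rates do not improve on linear convergence. They concern what is possible when every coefficient is fixed in advance.

**Averaged FW.** The running average is due to Chen and Sun. We use none of their convergence theorems, although Appendix C tracks a gap-like residual similar to theirs. Mixing a momentum buffer with its newest input is the idea of quasi-hyperbolic momentum [Ma and Yarats, 2019].

**Quantization and feedback.** In one dimension our recursion resembles a second-order sigma-delta modulator with a linear rule [Yılmaz, 2002; Daubechies and DeVore, 2003]. The filtered energy below is modeled on the multipliers of Zames and Falb [1968]. Theorem 4.2 is a second-order counterpart of the perceptron cycling theorem [Block and Levin, 1970], which Harks [2026] applies to FW on polytopes. The pulsed schedule draws on geometric step sizes [Goffin, 1977] and projective integration [Gear and Kevrekidis, 2003].

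## 2 The problem with predetermined step sizes

Changing $\gamma_k$ alone does not remove the discretization error.

**Proposition 2.1.** *Fix $(\gamma_k)\subset[0,1]$. Suppose that FW converges to $y$ from every start whenever $f(x)=\frac12\|x-y\|^2$ and $y$ is in the relative interior of a polytope $\mathcal D$. Then for $f(x)=x^2/2$ on $[-1,1]$, with an oracle returning endpoints,*

$$\sum_k\mathbf{gap}(x_k)=\infty,\qquad \sum_k\sqrt{f(x_k)}=\infty .$$

*Proof.* Suppose $\sum\gamma_k<\infty$, and pick $k_0$ with $\pi:=\prod_{k\ge k_0}(1-\gamma_k)>0$. Take the simplex in $\mathbb R^n$ with $n>(k_0+1)/\pi$, a vertex oracle, a vertex $x_0$, and the barycenter $y$. Some coordinate of $x_{k_0}$ is at least $1/(k_0+1)$. It stays at least $\pi/(k_0+1)>1/n$ forever, which contradicts convergence.

Thus $\sum\gamma_k=\infty$. On the interval, $|x_k|+|x_{k+1}|\ge\gamma_k$ and $\mathbf{gap}(x_k)\ge|x_k|$. ∎

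The obstruction is that $\gamma_k$ has two jobs. It sets the rate at which old atoms are forgotten, so it cannot be summable. It is also the weight of the newest atom, so it limits the accuracy.

## 3 A damped averaged Frank-Wolfe method

Starting from $\bar s_{-1}=x_0\in\mathcal D$, we iterate

$$
\begin{aligned}
s_k&=\mathrm{LMO}(x_k),\\
\bar s_k&=\bar s_{k-1}+\beta_k(s_k-\bar s_{k-1}),\\
x_{k+1}&=x_k+\gamma_k\big((1-\theta_k)\bar s_k+\theta_ks_k-x_k\big).
\end{aligned}\tag{DAvgFW}
$$

All coefficients lie in $[0,1]$, so the iterates are feasible. The choice $\theta_k=1$ is FW, and $\theta_k=0$ is AvgFW. Our main schedule is

$$
\gamma_k=\frac c{c+k},\qquad\beta_k=\omega_k\gamma_k,\qquad\theta_k=\omega_k^2\gamma_k,\qquad c>4,\tag{1}
$$

where $\omega_0=1$, $\omega_k$ is nondecreasing and unbounded, and $\gamma_k\omega_k^6$ is nonincreasing. Two examples are:

- $\omega_k=\gamma_k^{p-1}$ with $\frac56\le p<1$, which gives the weights $\beta_k=\gamma_k^p$ of Chen and Sun;
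- $\omega_k=1+\frac16\log(1+k/c)$, which gives the exponents in the table.

Old atoms are still forgotten at rate $1/k$, while the newest atom now has weight of order $\omega_k^2/k^2$.

## 4 Convergence analysis

### 4.1 Global convergence

**Theorem 4.1 (Global rate).** *Assume (H). On every compact convex set, DAvgFW with schedule (1) satisfies*

$$f(x_k)-f(x^*)=o(\omega_k/k),\qquad\mathbf{gap}(x_k)=o(\omega_k^2/k).$$

The proof is in Appendix C.

### 4.2 Damping decays the oscillation

Averaging introduces inertia, so the iterates overshoot and oscillate. We measure this with an energy whose potential part is a short average of $\langle\nabla f(x_k),x^*-s_k\rangle$, and whose kinetic part is $\|\bar s_k-x^*\|^2/(2\omega_k)$.

Let $m_k$ be the exponential average of $s_k-x^*$ with a small constant weight $\lambda$. This average appears only in the proof. For large $k$, one step changes the energy by at most

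$$\gamma_k\theta_k\big(\lambda D^2-\|m_k\|^2\big).$$

While the oscillation along $\mathcal F$ is large, successive atoms mostly lie on one side of $x^*$. Then $m_k$ stays away from zero and the energy falls. Lemmas B.1 and D.1 make this precise.

### 4.3 Polytopes without manifold identification

**Theorem 4.2 (Every polytope).** *Assume (H) and (P). DAvgFW with schedule (1) satisfies*

$$f(x_k)-f(x^*)\le\mathbf{gap}(x_k)=O(\omega_k^6/k^2).$$

The proof is in Appendix D. Atoms outside $\mathcal F$ may appear at arbitrarily late times, and each can add energy. We charge this energy to a linear functional exposing $\mathcal F$, evaluated at $\bar s_k$. The charge is linear in $\bar s_k-x^*$, so the quadratic kinetic energy absorbs it.

The exponent 2 is optimal among guarantees that, like Theorem 4.2, are uniform over starting points and tie-breaking. This remains true with unlimited memory.

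**Proposition 4.3 (Optimality).** *Consider any method $x_k=w_{k,-1}x_0+\sum_{i=0}^{k-1}w_{k,i}\,\mathrm{LMO}(x_i)$ with predetermined nonnegative weights summing to one. For $f(x)=x^2/2$ on $[0,1]$ and every $k$, some run with a vertex oracle has $f(x_k)-f(x^*)\ge\frac1{2(k+1)^2}$.*

*Proof.* Some weight $w_{k,i}$ is at least $1/(k+1)$. If $i=-1$, start at $x_0=1$. Otherwise start at $0$ and let the oracle return $0$ before time $i$. Then $\nabla f(x_i)=0$, so the oracle may return $s_i=1$. In both cases $x_k\ge1/(k+1)$. ∎

### 4.4 Accelerated local convergence

**Theorem 4.4 (Nondegenerate solutions).** *Assume (H) and (Q). DAvgFW with schedule (1) satisfies*

$$\|x_k-x^*\|+\mathbf{gap}(x_k)=O(\omega_k^3/k^2),\qquad f(x_k)-f(x^*)=O(\omega_k^6/k^4).$$

The proof is in Appendix D. For $\beta_k=\gamma_k^p$ the objective rate is $O(k^{-(6p-2)})$, in place of $O(k^{-3p/2})$. The oracle need never return a point of $\mathcal F$, which is why curved sets are covered.

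These rates are exact up to powers of $\omega_k$. On the interval of Proposition 2.1,

$$x_{k+1}-2x_k+x_{k-1}=\gamma_k\theta_k\big(s_k-s_{k-1}+o(1)\big).$$

Since $x_k\to0$, the atom changes infinitely often. Hence $|x_k|\ge\gamma_k\theta_k/3$ infinitely often.

### 4.5 Reaching the flow rate

Under (I), a different schedule removes every polynomial barrier. It runs in epochs $j=2,3,\dots$, with $\varepsilon=\varepsilon_j=\exp(-(3/2)^j)$. A *sweep from $\alpha$ to $\alpha'$* is the sequence $\alpha(1-1/j)^i$, $i=0,1,\dots$, ending at its first term that is at most $\alpha'$.

A *block with jump size $\Gamma$* has three phases.

1. **Settle.** Take $\theta_k=1$ and $\beta_k=0$. Let $\gamma_k$ sweep from $\varepsilon$ to $\varepsilon^4$.
2. **Measure.** Take $\theta_k=1$ and let $\gamma_k$ sweep from $\varepsilon^2$ to $\varepsilon^4$. Set $\beta_k=\gamma_k/\Lambda_k$, where $\Lambda_k=1-\prod_i(1-\gamma_i)$ and the product is over the steps $i\le k$ of this phase.
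3. **Jump.** Take one step with $\beta_k=\theta_k=0$ and $\gamma_k=\Gamma$.

Epoch $j$ has $\lceil8j\log(1/\varepsilon)\rceil$ blocks with $\Gamma=1/j$, followed by blocks whose jump sizes sweep from $1/j$ to $\varepsilon^2$. We call this the *pulsed schedule*.

**Theorem 4.5 (Faster than every polynomial).** *There is an absolute constant $c_0>0$ such that, under (I), DAvgFW with the pulsed schedule satisfies*

$$\mathbf{gap}(x_k)\le\exp\big(-c_0\sqrt k/\log k\big)\qquad\text{for all sufficiently large }k.$$

The proof is in Appendix E, and does not need (H). Far from $x^*$, a jump is essentially an FW step. Close to $x^*$, the measured average is itself close to $x^*$, so a large jump does no harm. By Proposition 2.1, such a bound on all late iterates is impossible without the average.

## 5 Examples

**Compressed sensing and sparse logistic regression.** Let $f(x)=F(Ax)$, where $F$ satisfies our assumptions and (H) on $A\mathcal D$. The points $Ax_k$ are DAvgFW iterates for $F$ on $A\mathcal D$, with the same gaps, and (P) passes to $A\mathcal D$. So Theorem 4.2 holds for every matrix $A$, even though $f$ need not be strongly convex. This covers least squares and logistic regression over the $\ell_1$ ball, the models tested by Chen and Sun.

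**Sets satisfying (Q).** Put $g=\nabla f(x^*)$. Since $\operatorname{dist}(\cdot,\mathcal F)^2$ is convex, it suffices to check (Q) at extreme points.

- Both (Q) and (I) hold when $x^*$ is in the relative interior of $\mathcal D$. They also hold on a polytope under strict complementarity, meaning $\langle g,s-x^*\rangle>0$ for all vertices $s\notin\mathcal F$.
- On the spectrahedron, suppose the range of $x^*$ is the bottom eigenspace of $g$, with eigengap $\delta$. If a unit vector $y$ makes angle $\phi$ with that space, then $\langle g,yy^T-x^*\rangle\ge\delta\sin^2\phi$ and $\operatorname{dist}(yy^T,\mathcal F)^2\le2\sin^2\phi$.
- On the nuclear norm ball, suppose $g\ne0$ and the rank of $x^*$ equals the multiplicity of the top singular value of $g$. For an extreme point $ab^T$, apply the preceding computation to $y=(a,b)/\sqrt2$ and the matrix $\left(\begin{smallmatrix}0&g\\g^T&0\end{smallmatrix}\right)$.
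- On the group norm ball with disjoint groups, suppose $g\neq0$ and the nonzero groups of $x^*$ are exactly those maximizing $\|g_j\|$. A unit vector $s$ in such a group has $\langle g,s-x^*\rangle=\frac12\|g_j\|\,\big\|s+g_j/\|g_j\|\big\|^2$. In every other group, $\langle g,s-x^*\rangle$ is bounded below by a positive constant.

## 6 Discussion

One running average is enough to reach the limit of predetermined averaging on polytopes. It raises the worst-case exponent of the gap from 1 to 2, and no further averaging can raise it more. With manifold identification, no polynomial limit remains.

The guarantees are asymptotic. Their constants depend on the geometry, as they must in view of the high-dimensional $\Omega(1/k)$ bound [Jaggi, 2013]. The burn-in can be long for slowly growing $\omega_k$ and for the pulsed schedule, and we report no experiments. We have not determined the exact rate of undamped AvgFW, or the rate at degenerate solutions on curved sets.

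## A Notation and accumulation terms

Appendices A–D assume (H) and schedule (1). Translate so that $x^*=0$, and use the inner product defined by the Hessian at $x^*$. This leaves the iterates and gaps unchanged, and alters only the constants in the assumptions.

Put

$$g=\nabla f(0),\quad u_k=\nabla f(x_k),\quad v_k=\bar s_k,\quad\eta_k=\gamma_k\theta_k=\gamma_k^2\omega_k^2,$$

$$\psi_k=-\langle u_k,s_k\rangle=\max_{s\in\mathcal D}\langle-u_k,s\rangle\ge0.$$

An omitted time index is $k$. The letter $C$ denotes a constant that may change between lines. The sequences $\gamma,\beta,\theta,\eta,1/\omega$ are nonincreasing, and each changes by a factor $1+O(\gamma)$ per step. Also $\gamma^2\le\gamma\beta=\eta/\omega=o(\eta)$.

The update and (H) give

$$x_{k+1}-x_k=\gamma(v-x)+\eta(s-v),\qquad u_k=g+x_k+r_k,\tag{2}$$

where

$$\|r_k\|=O(\|x_k\|^2),\qquad\|r_{k+1}-r_k\|=O\big((\|x_k\|+\gamma_k)\|x_{k+1}-x_k\|\big).\tag{3}$$

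Let $\Pi$ be the orthogonal projector onto $T=\operatorname{span}\mathcal F$, and let $\Pi^\perp=I-\Pi$. Choose $\rho\in(0,D]$ so that $\mathcal F$ contains the ball of radius $\rho$ in $T$ about $0$. Optimality gives $\langle g,s\rangle\ge0$ on $\mathcal D$, so $\Pi g=0$. Consequently

$$
\rho\|\Pi u\|\le\psi,\qquad
\|x\|\le\|\Pi^\perp x\|+\|\Pi u\|+C\|x\|^2,\qquad
\mathbf{gap}(x)\le\psi+\langle g,x\rangle+L\|x\|^2.\tag{4}
$$

**Lemma A.1 (Comparison).** *Let $y_k=\gamma_k^a\omega_k^b$ with $0<a\le4$ and $b\ge0$. Let $X_k$ be a bounded real sequence and $K>0$.*

1. *If $X_{k+1}\le(1-\alpha_k)X_k+K\alpha_ky_k$ for large $k$, where $(1-o(1))\gamma_k\le\alpha_k\le1$, then $\limsup X_k/y_k\le K/(1-4/c)$.*
2. *If $X_{k+\ell}\le\max\{(1-\ell\gamma_k)X_k,Ky_k\}$ for a fixed $\ell$ and all large $k$, then $X_k\le O(y_k)$.*

*Proof.* We have $y_{k+\ell}\ge(1-4\ell\gamma_k/c)y_k$.

For part 1, take $K'>K/(1-4/c)$. Eventually $X_{k+1}-K'y_{k+1}\le(1-\alpha_k)(X_k-K'y_k)$. The product of these factors up to time $k$ is at most $k^{-c+o(1)}=o(y_k)$.

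For part 2, eventually $X_{k+\ell}/y_{k+\ell}\le\max\{X_k/y_k,2K\}$. ∎

Applying part 1 to $\langle g,v_k\rangle$ and then to $\langle g,x_k\rangle$ shows that, for such $y_k$,

$$\langle g,s_k\rangle=O(y_k)\quad\Longrightarrow\quad\langle g,x_k\rangle=O(y_k).\tag{5}$$

## B Averaging

Fix $\lambda\in(0,1)$. Starting from $(P_0,z_0,m_0)=(\psi_0,u_0,s_0)$, define

$$(P_k,z_k,m_k)=(1-\lambda)(P_{k-1},z_{k-1},m_{k-1})+\lambda(\psi_k,u_k,s_k).$$

Then $P_k\ge\lambda\psi_k$. Since $\psi_{k+1}-\psi_k=O(\gamma_k)$, we also have $P_k=\psi_k+O(\gamma_k)$, with a constant depending on $\lambda$.

For an orthogonal projector $Q$, define the energy

$$E_k^Q=P_k+\frac{\|Qv_k\|^2}{2\omega_k}+\frac{\eta_k\|Qm_k\|^2}{2\lambda}.$$

**Lemma B.1 (Energy inequality).** *Let $\sigma=\|(I-Q)s_{k+1}\|$. Then*

$$
\begin{aligned}
E^Q_{k+1}-E^Q_k\le{}&-\gamma\|Qv\|^2-\eta\|Qm\|^2+\tfrac12\lambda D^2\eta\\
&+C(\|x\|+\sigma)\big(\gamma\|x\|+\gamma\|v\|+\eta\big)+C\eta\|v\|+o(\eta).
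\end{aligned}
$$

*Proof.* Every $\psi_i$ is at least $-\langle u_i,s_{k+1}\rangle$. Averaging gives $P_k\ge-\langle z_k,s_{k+1}\rangle$, and so

$$P_{k+1}-P_k=\lambda(\psi_{k+1}-P_k)\le-\langle s_{k+1},z_{k+1}-z_k\rangle.$$

By induction,

$$z_{k+1}-z_k=\sum_{j=0}^k\lambda(1-\lambda)^j(u_{k-j+1}-u_{k-j}).$$

Terms with $j>k/2$ contribute an exponentially small amount. For $j\le k/2$ we have $v_{k-j}=v+O(j\beta)$ and $x_{k-j}=x+O(j\gamma)$, and the coefficients differ from their values at $k$ by factors $1+O(j\gamma)$. Put $e=\|x\|(\gamma\|x\|+\gamma\|v\|+\eta)$. By (2) and (3),

$$u_{k-j+1}-u_{k-j}=\gamma(v-x)+\eta(s_{k-j}-v)+O(e)+O((j+1)\gamma\beta).$$

Summing over $j$,

$$z_{k+1}-z_k=\gamma(v-x)+\eta(m-v)+O(e)+o(\eta).$$

Moreover,

$$\langle s_{k+1},x_k\rangle=-\psi_{k+1}-\langle g+r_{k+1},s_{k+1}\rangle+O(\gamma)\le C\|x\|^2+O(\gamma).$$

Therefore

$$P_{k+1}-P_k\le-\gamma\langle s_{k+1},v\rangle-\eta\langle s_{k+1},m\rangle+Ce+D\eta\|v\|+o(\eta).$$

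Now expand the squares in the other two terms of the energy. Since $1/\omega$ and $\eta$ are nonincreasing, their increments are at most

$$\gamma\langle Qv,s_{k+1}\rangle-\gamma\|Qv\|^2+O(\gamma\beta)
\quad\text{and}\quad
\eta\langle Qm,s_{k+1}\rangle-\eta\|Qm\|^2+\tfrac12\lambda D^2\eta .$$

When the three bounds are added, the inner products cancel up to $\sigma(\gamma\|v\|+D\eta)$. ∎

## C Global rates

**Lemma C.1.** *With $h_k=f(x_k)-f(0)$, we have $h_k=o(\beta_k)$, $\psi_k=o(\theta_k)$ and $\|v_k\|^2=o(\omega_k\theta_k)$.*

*Proof.* Put $q_k=\langle u_k,v_k\rangle$ and $b_k=q_k+\psi_k\ge0$. Smoothness and convexity give

$$h_{k+1}-h_k\le\gamma(b-\psi-h)+O(\gamma^2).$$

From $q_{k+1}=(1-\beta_{k+1})\langle u_{k+1},v_k\rangle-\beta_{k+1}\psi_{k+1}$ we get

$$q_{k+1}-q_k\le-\beta b+L\|v\|\big(\gamma\|v\|+\gamma\|x\|+D\eta\big)+o(\eta).$$

Let $\tau=\min\{\frac12,\frac1{4L}\}$ and

$$F_k=E_k^I+\tau q_k=(1-\tau)\psi+\tau b+\frac{\|v\|^2}{2\omega}+O(\gamma).$$

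Apply Lemma B.1 with $Q=I$. Absorb the cross terms by Young's inequality, noting that $\eta^2/\gamma=o(\eta)$. For large $k$ this yields

$$F_{k+1}-F_k\le-\tau\beta b-\tfrac12\gamma\|v\|^2+C\gamma\|x\|^2+\lambda D^2\eta .$$

Set $W_k=h_k+2F_k/(\tau\omega_k)$. Since $F_{k+1}\ge-O(\gamma)$, the change in $1/\omega_k$ contributes at most $O(\gamma^2)$ to $W_{k+1}-W_k$. Using $\|x\|^2\le2h/\mu$ and $\omega\to\infty$, we obtain

$$W_{k+1}-W_k\le-(1-o(1))\gamma\Big(h+\psi+b+\frac{\|v\|^2}{\tau\omega}\Big)+\Big(\frac{2\lambda D^2}\tau+o(1)\Big)\gamma\beta .$$

The sum $h+\psi+b+\|v\|^2/(\tau\omega)$ is at least $W_k-o(\beta)$. Lemma A.1 now gives $\limsup W_k/\beta_k\le C\lambda$, with $C$ independent of $\lambda$. On the other hand,

$$W_k\ge h+\frac\psi{\tau\omega}+\frac{\|v\|^2}{\tau\omega^2}-o(\beta).$$

The first three terms on the right do not depend on $\lambda$, and $\lambda$ is arbitrary. Each is therefore $o(\beta)$. ∎

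Theorem 4.1 follows from Lemma C.1 and (4), because $\langle g,x_k\rangle\le h_k$.

We record two further consequences. First, $x_k\to0$, $v_k\to0$ and $\|x\|(\|x\|+\|v\|)=o(\theta)$. Thus for fixed $\lambda$ and $C_0$, and all large $k$, Lemma B.1 gives

$$\|(I-Q)s_{k+1}\|\le C_0\|x_{k+1}\|\quad\Longrightarrow\quad E^Q_{k+1}-E^Q_k\le\eta_k\big(\lambda D^2-\|Qm_k\|^2\big).\tag{6}$$

Second,

$$E_k^Q=o(\theta_k),\qquad\text{so that}\qquad\gamma_kE_k^Q=o(\eta_k).\tag{7}$$

## D Local rates

From now on, $\lambda=\rho^2/(24D^2)$ and $E_k=E_k^\Pi$. Fix an integer $\ell\ge\max\{20,48/\rho^2\}$ such that

$$20D\Big(2(1-\lambda)^{\ell/4}+\frac{11}{\lambda\ell}\Big)\le\frac\rho2.\tag{8}$$

**Lemma D.1 (Dissipation along the face).** *There is a constant $J\ge1$ such that, for each fixed $C_0$ and all large $k$, the following holds. If $\xi\ge\eta_k$ and*

$$\|\Pi^\perp s_i\|\le C_0\|x_i\|,\qquad|\langle\Pi^\perp u_i,s_i\rangle|\le\xi\qquad(k<i\le k+\ell),$$

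*then*

$$E_{k+\ell}\le\max\Big\{E_k-\eta_k,\ \frac{J\xi^2}{\gamma_k^2\omega_k}\Big\}.$$

*Proof.* For $1\le j\le\ell$, put $t_j=\Pi u_{k+j}$. Let $U=\max_j\|t_j\|$ and $w=\gamma_k\Pi v_k$. The hypothesis and (4) give

$$-\langle t_j,s_{k+j}\rangle\ge\rho\|t_j\|-\xi,\qquad\psi_{k+j}\le DU+\xi.\tag{9}$$

We have $\Pi x_{k+j}=t_j-\Pi r_{k+j}$. By (2), (3) and Lemma C.1,

$$t_j=\tilde t_j+O(\eta+\gamma U),\qquad\text{where }\tilde t_j=t_1+(j-1)w.\tag{10}$$

Choose $C_1\ge\ell/D$ so large that, when $U>C_1\xi$ and $k$ is large, the error in (10) is at most $U/\ell$.

*Case 1: $U\le C_1\xi$.* Equation (10) with $j=2$ gives $\|w\|=O(\xi)$. Since $\xi/\gamma\ge\beta$, it follows that $\|\Pi v_{k+\ell}\|=O(\xi/\gamma)$. By (9), $P_{k+\ell}\le(1-\lambda)P_k+O(\xi)$.

Put $B=\xi^2/(\gamma^2\omega)$, so that $B\ge\xi\ge\eta$. We have shown that $E_{k+\ell}\le(1-\lambda)E_k+CB$. This is at most $E_k-\eta$ if $\lambda E_k\ge(C+1)B$, and is $O(B)$ otherwise.

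*Case 2: $U>C_1\xi$.* Here $(\ell-1)\|w\|\le2U+U/\ell$. Hence $\|w\|\le3U/\ell$ and $\|t_j-t_i\|\le5|j-i|U/\ell$. For $i\le j$, (9) implies

$$-\langle t_j,s_{k+i}\rangle\ge\rho\|t_j\|-\xi-2D\|t_j-t_i\|\ge\rho\|t_j\|-\frac{DU}\ell\big(1+10(j-i)\big).$$

Also $-\langle t_j,m_k\rangle\ge\rho\|t_j\|-2DU$. Average these inequalities with the weights that define $m_{k+j}$. Since $\sum_{d\ge0}d\lambda(1-\lambda)^d\le1/\lambda$, we get

$$\|t_j\|\,\|\Pi m_{k+j}\|\ge\rho\|t_j\|-DU\Big(2(1-\lambda)^j+\frac{11}{\lambda\ell}\Big).$$

By (8), $\|\Pi m_{k+j}\|\ge\rho/2$ whenever $j\ge\ell/4$ and $\|t_j\|>U/20$.

Any two indices with $\|t_j\|\le U/20$ differ by less than $\ell/4$. Otherwise $\|\tilde t_j\|\le U/10$ at both, so $\|w\|\le8U/(10\ell)$. Every $\|t_j\|$ would then be at most $9U/10+U/\ell<U$, which is impossible.

Thus at least $\ell/2-2\ge\ell/3$ indices $j\le\ell-1$ have $\|\Pi m_{k+j}\|\ge\rho/2$. Summing (6) gives

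$$E_{k+\ell}-E_k\le\Big(\ell\lambda D^2-\frac{\ell\rho^2}{12}+o(1)\Big)\eta_k\le-\eta_k.\qquad∎$$

### Proof of Theorem 4.2

Every face of a polytope is exposed, and the oracle has finitely many answers. So there is a vector $a$ such that $\langle a,\cdot\rangle$ vanishes on $\mathcal F$, is nonnegative on $\mathcal D$, and is at least $1$ at every answer outside $\mathcal F$. Put

$$a_k=\langle a,v_k\rangle,\qquad B_k=\beta_k\theta_k=\gamma_k^2\omega_k^3,\qquad y_k=\omega_k\theta_k^2=\gamma_k^2\omega_k^5,$$

$$N_k=E^I_k-E_k=\frac{\|\Pi^\perp v_k\|^2}{2\omega_k}+\frac{\eta_k\|\Pi^\perp m_k\|^2}{2\lambda}.$$

Our Lyapunov function is

$$V_k=\max\{E_k,JB_k\}+N_k-(J+2)\theta_ka_k.$$

Since $a\perp T$, we have $0\le\theta_ka_k\le\|a\|\sqrt{2y_kN_k}$. Together with (7), this gives

$$E_k+\tfrac12N_k-Cy_k\le V_k\le E_k+N_k+JB_k=o(\theta_k).\tag{11}$$

We claim that for large $k$,

$$V_{k+\ell}\le\max\{(1-\ell\gamma_k)V_k,\ Cy_k\}.\tag{12}$$

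By (11), any decrease of at least $\eta_k/2$ suffices for (12). There are two cases.

*Some $s_i$ with $k<i\le k+\ell$ is outside $\mathcal F$.* By (6) with $Q=I$, the sum $E+N$ increases by at most $O(\eta)=o(B)$. Hence $\max\{E,JB\}+N$ increases by at most $(J+o(1))B_k$.

Also $a_{k+\ell}\ge(1-\beta_k)^\ell(a_k+\beta_{k+\ell})$. Since $a_k\to0$, this gives

$$\theta_{k+\ell}a_{k+\ell}-\theta_ka_k\ge(1-o(1))B_k.$$

Therefore $V_{k+\ell}-V_k\le-B_k\le-\eta_k$.

*All these atoms are in $\mathcal F$.* Lemma D.1 applies with $\xi=\eta_k$, for which $\xi^2/(\gamma^2\omega)=B_k$. At step $i$, the normal parts of $v$ and $m$ are multiplied by $1-\beta_i$ and $1-\lambda$ respectively. So $N_{k+\ell}\le(1-\beta_k)N_k$ for large $k$. The quantity $\theta_k a_k$ decreases by at most $O(\beta\sqrt{yN})$. By Young's inequality there is a constant $C_2\ge1$ with

$$V_{k+\ell}-V_k\le-\min\{\eta,(E-JB)_+\}-\tfrac12\beta N+C_2\beta y.$$

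Note that $\beta y=\eta\gamma\omega^4=o(\eta)$ and $B=o(y)$.

- If $E\ge(J+1)B$, the decrease is at least $\eta/2$.
- If $E<(J+1)B$ and $N\ge4C_2y$, then $V_k\le2N$. The decrease is at least $\beta N/4\ge\ell\gamma V_k$.
- Otherwise $V_k\le Cy$, and so $V_{k+\ell}\le Cy$.

This proves (12). Lemma A.1 and (11) give $E_k+N_k=O(\gamma^2\omega^5)$. In particular,

$$\psi_k+\|\Pi u_k\|=O(\gamma^2\omega^5),\qquad\|\Pi^\perp v_k\|=O(\gamma\omega^3).$$

The update gives $\|\Pi^\perp x_{k+1}\|\le(1-\gamma)\|\Pi^\perp x_k\|+\gamma\big(\|\Pi^\perp v_k\|+D\theta\big)$. By Lemma A.1 and (4), $\|x_k\|=O(\gamma\omega^3)$.

Finally, $0\le\langle g,s_k\rangle\le\langle g-u_k,s_k\rangle\to0$. As there are finitely many answers, $\langle g,s_k\rangle=0$ eventually. Then (5) gives $\langle g,x_k\rangle=O(\gamma^4)$, and (4) gives $\mathbf{gap}(x_k)=O(\gamma^2\omega^6)$. ∎

### Proof of Theorem 4.4

Let $s_k'$ be the point of $\mathcal F$ nearest to $s_k$, and let $\delta_k=\|s_k-s_k'\|$. From $\langle u_k,s_k-s_k'\rangle\le0$ and (Q), we get $\kappa\delta_k^2\le\langle g,s_k\rangle\le L\|x_k\|\delta_k$. Hence

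$$\|\Pi^\perp s_k\|\le\delta_k=O(\|x_k\|),\qquad\langle g,s_k\rangle+|\langle\Pi^\perp u_k,s_k\rangle|=O(\|x_k\|^2).\tag{13}$$

Since $\Pi^\perp x=u-g-\Pi u-\Pi^\perp r$, we also have

$$\langle\Pi^\perp x,s\rangle=\langle\Pi^\perp x,s-s'\rangle\le-\kappa\delta^2+(\|\Pi u\|+\|r\|)\delta\le C\big(\|\Pi u\|^2+\|x\|^4\big).\tag{14}$$

**Lemma D.2 (Error normal to the face).** *Assume (Q), and let $y_k=\gamma_k^a\omega_k^b$ with $0<a\le2$ and $b\ge0$. If $\|\Pi u_k\|=O(y_k)$, then $\|x_k\|=O(y_k)$.*

*Proof.* Put

$$S_k=\Pi^\perp s_k,\quad Z_k=\Pi^\perp v_{k-1},\quad Y_k=\Pi^\perp x_k+Z_k/\omega_k,\quad M_k=\|Y_k\|+\|Z_k\|+y_k.$$

By (4), (13) and $x_k\to0$,

$$\|x\|+\|S\|\le C\big(\|Y\|+\|Z\|/\omega+y\big).\tag{15}$$

Then (14) gives $\langle Y,S\rangle\le Cy^2+o(M^2)$.

The updates give $Z_{k+1}=Z+\beta(S-Z)$ and $Y_{k+1}=Y+\gamma(S-Y)+o(\gamma M)$. Thus for large $k$ and some constant $C_3>0$,

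$$
\begin{aligned}
\|Y_{k+1}\|^2&\le(1-2\gamma)\|Y\|^2+C\gamma y^2+o(\gamma M^2),\\
\|Z_{k+1}\|^2&\le(1-\beta/2)\|Z\|^2+C_3\beta\big(\|Y\|^2+y^2\big).
\end{aligned}
$$

For $H_k=\|Y_k\|^2+\|Z_k\|^2/(2C_3\omega_k)$, these imply

$$H_{k+1}-H_k\le-\tfrac32\gamma\|Y\|^2-\frac{\gamma\|Z\|^2}{4C_3}+C\gamma y^2+o(\gamma M^2)\le-\gamma H_k+C\gamma y^2.$$

Lemma A.1 gives $\|Y_k\|=O(y_k)$. Applied to the recursion for $\|Z_k\|^2$, it then gives $\|Z_k\|=O(y_k)$. Now use (15). ∎

We improve the rate in two passes. Lemma C.1, (4) and Lemma D.2 give $\|x_k\|=O(\theta_k)$.

By (13), Lemma D.1 applies for all large $k$ with $\xi=C\theta_k^2$. With (7) and part 2 of Lemma A.1, this gives $E_k=O(\gamma^2\omega^7)$. Since $\rho\|\Pi u\|\le\psi\le E/\lambda$, Lemma D.2 gives $\|x_k\|=O(\gamma^2\omega^7)$.

Now $\gamma\omega^6\le1$ implies $\|x_k\|^2=O(\eta_k)$. Repeating the argument with $\xi=C\eta_k$ yields

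$$\psi_k+\|x_k\|=O(\gamma^2\omega^3).$$

By (13) and (5), $\langle g,x_k\rangle=O(\gamma^4\omega^6)$. The gap bound follows from (4). The objective bound follows from $h_k\le\langle g,x_k\rangle+\frac L2\|x_k\|^2$. ∎

## E The pulsed schedule

We prove Theorem 4.5. Keep $x^*=0$, and define $g,\Pi,\rho$ as before, now in the original inner product. A sweep from $\alpha$ to $\alpha'\le\alpha/2$ has at most $2+j\log(\alpha/\alpha')$ terms, and its sum lies in $[j\alpha/2,j\alpha]$.

**Convergence and identification.** Every step has the form $x^+=x+\gamma(d-x)$, where

$$\langle\nabla f(x),d\rangle\le\min_{s\in\mathcal D}\langle\nabla f(x),s\rangle+\zeta.$$

In the settle and measure phases, $\zeta=0$. In a jump, $d$ averages answers obtained within distance $Dj\varepsilon^2$ of $x$, so we may take $\zeta=(1+LD^2)j\varepsilon^2$.

The objective error therefore satisfies $h^+\le(1-\gamma)h+\gamma\,O(1/j)$. Since $\sum\gamma_k=\infty$, we get $x_k\to0$.

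By (I), from some epoch on, every $d$ lies in $\mathcal F$. Each step then multiplies $\Pi^\perp x$ by $1-\gamma$. The jumps of epoch $j-1$ ensure that, throughout every sufficiently late epoch $j$,

$$\|\Pi^\perp x\|\le D\varepsilon_{j-1}^8\le D\varepsilon_j^4.$$

We consider only such epochs below.

**One step.** Let $\varphi(x)=f(x)-f(0)-\langle g,x\rangle$ and $R=\sqrt\varphi$. Then $R(x)$ is comparable to $\|x\|$. From $\langle\nabla\varphi(x),x\rangle\ge\mu\|x\|^2$ we get

$$\|\Pi\nabla f(x)\|\ge\mu\|x\|-L\|\Pi^\perp x\|.$$

Since $\langle g,d\rangle=0$,

$$\langle\nabla\varphi(x),d-x\rangle\le\langle\nabla f(x),d\rangle\le-\rho\mu\|x\|+\rho LD\varepsilon^4+\zeta.$$

If $\|x\|$ exceeds a sufficiently large constant times $\gamma+\zeta+\varepsilon^4$, smoothness gives $\varphi(x^+)\le\varphi(x)-\gamma\rho\mu\|x\|/2$. Otherwise we use $\|x^+\|\le\|x\|+\gamma D$. So there are constants $c_1,c_2>0$ with

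$$R(x^+)\le\max\{R(x)-c_1\gamma,\ c_2(\gamma+\zeta+\varepsilon^4)\}.$$

**One sweep.** Let $j\ge1+c_2/c_1$. Successive terms of a sweep then satisfy $c_2\alpha_{i-1}-c_1\alpha_i\le c_2\alpha_i$. By induction, after steps of sizes $\alpha_0,\dots,\alpha_i$,

$$R\le\max\Big\{R_{\rm start}-c_1\sum_{l\le i}\alpha_l,\ c_2(\alpha_i+\zeta+\varepsilon^4)\Big\}.\tag{16}$$

In particular, a complete settle or measure phase ends with $R\le\max\{R_{\rm start},2c_2\varepsilon^4\}$.

Inserting such phases between jumps preserves the induction, because $\zeta\ge\varepsilon^4$ for jumps. So (16) also applies to the final sweep of jumps in an epoch. Those jump sizes sum to at least $1/2$, while $R_{\rm start}\to0$. Every late epoch thus ends with

$$R=O(j\varepsilon_j^2)=o(\varepsilon_{j+1}).$$

**Every iterate.** Suppose a block in a late epoch starts with $R\le\varepsilon$. We have just shown this for the first block.

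The settle steps sum to at least $j\varepsilon/2\ge\varepsilon/c_1$. By (16), the settle and measure phases end at points $x'$ and $x''$ of norm $O(\varepsilon^4)$, and all their iterates have norm $O(\varepsilon)$.

The choice of $\beta_k$ in the measure phase gives, by induction, $x_{k+1}=(1-\Lambda_k)x'+\Lambda_k\bar s_k$. At the end of the phase $\Lambda_k\ge\varepsilon^2$, so

$$\|\bar s_k\|\le\frac{\|x'\|+\|x''\|}{\varepsilon^2}=O(\varepsilon^2).$$

The jump therefore lands at a point of norm $O(\varepsilon^2)$, whatever its size. The next block again starts with $R\le\varepsilon$. Hence every iterate of epoch $j$ has norm $O(\varepsilon_j)$. The gap is Lipschitz on $\mathcal D$ and vanishes at $0$, so it is also $O(\varepsilon_j)$.

**Counting iterations.** Epoch $j$ has $\Theta(j(3/2)^j)$ blocks, each of length $\Theta(j(3/2)^j)$, with absolute constants. If iteration $k$ lies in epoch $j$, then $k=O(j^2(3/2)^{2j})$ and $j=O(\log k)$. Thus $\log(1/\varepsilon_j)=(3/2)^j=\Omega(\sqrt k/\log k)$, which proves the theorem. ∎
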